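# A Note on Secant Updates for Cubic Regularized Newton's Method: Acceleration without Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note studies the cubic-regularized Newton's method (CR) with a quasi-Newton matrix in place of the Hessian. We show that a corrected symmetric rank-one (SR1) update satisfies one side of the past-step inexactness condition of Wang et al. (2018), and that its errors on the other side cancel across iterations. The cancellation accelerates the method globally. With one gradient per iteration and no momentum, it finds an $\epsilon$-stationary point of a nonconvex function in $O(\epsilon^{-7/4})$ iterations, which is optimal for first-order methods. It also attains the accelerated rates for convex and strongly convex functions. The same idea applies to the unmodified BFGS method with a Wolfe line search. On convex functions, its rate is $O(k^{-3/2})$ if the Hessian is Lipschitz and $O(k^{-2})$ if the fourth derivative is Lipschitz. All of these bounds are independent of the dimension.

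## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^d} f(x), \tag{1}$$

where $f$ is smooth and possibly nonconvex. Given a symmetric matrix $H_k$ and a parameter $M>0$, the cubic-regularized (CR) Newton's method takes the step

$$\text{(CR):}\quad s_{k+1}\in\operatorname*{argmin}_{s\in\mathbb R^d}\ \nabla f(x_k)^\top s+\frac12 s^\top H_ks+\frac M6\|s\|^3,\qquad x_{k+1}=x_k+s_{k+1}. \tag{2}$$

With $H_k=\nabla^2f(x_k)$, it reaches $\|\nabla f(x)\|\le\epsilon$ in $O(\epsilon^{-3/2})$ iterations (Nesterov and Polyak, 2006). Cartis et al. (2011) kept this rate under the condition

$$\|(H_k-\nabla^2f(x_k))s_{k+1}\|\le C\|s_{k+1}\|^2, \tag{3}$$

which strengthens the Dennis–Moré condition for quasi-Newton methods. Since (3) refers to a step not yet computed, Wang et al. (2018) analyzed

$$\|H_k-\nabla^2f(x_k)\|\le C\|s_k\| \tag{4}$$

instead, charging each error to the preceding iteration.

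The cheapest choice of $H_k$ is a secant update, which uses only gradients already computed. Such an update cannot guarantee (4), because those gradients say nothing about curvature in unexplored directions. This raises the question of what global rate a secant method has.

On convex quadratics with exact line searches, secant methods reproduce conjugate gradients (Nocedal and Wright, 2006). Beyond quadratics, the known dimension-free global bounds for BFGS are of gradient-descent order (Jin et al., 2024; see also Rodomanov, 2024). The rates for cubic-regularized SR1 in Wang et al. (2025) depend polynomially on $d$. Quasi-Newton methods with accelerated global rates obtain them from an outer momentum or online-learning scheme (Kamzolov et al., 2023; Jiang and Mokhtari, 2023; Mokhtari and Patitucci, 2026). For nonconvex problems, the best bound we know for a quasi-Newton method without finite-difference probes is $O(d^{1/4}\epsilon^{-13/8})$ (Jiang et al., 2025; Marumo, 2025).

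We prove that the secant update alone produces acceleration. Iteration (2) with a corrected SR1 matrix has complexity

$$O\big(\min\{\epsilon^{-7/4},\ d^{1/2}\epsilon^{-3/2}\}\big).$$

The earlier bound is the geometric mean of these two terms, and the first term matches the lower bound for all first-order methods (Zhou, 2026; Zhang et al., 2026). The same iteration is accelerated on convex and strongly convex functions. We then remove both the regularization and the correction, and prove accelerated convex rates for the textbook BFGS method. To our knowledge, these are the first global, dimension-free accelerated rates on non-quadratic functions for secant methods with no outer scheme.

Our proof keeps only one side of (4), namely $H_k\succeq\nabla^2f(x_k)-C\|s_k\|I$. This is enough for the telescoping argument of Wang et al. (2018). The error on the other side can be large. However, each update subtracts the outer product of the observed residual from a positive semidefinite error matrix. The residuals therefore satisfy a Bessel inequality and cancel in sums as orthogonal vectors do. Earlier analyses of SR1 track a trace or a determinant, which brings in the dimension. We track the error along a single vector.

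Several ingredients come from earlier work. Correcting the matrix so that it stays above the Hessian is due to Rodomanov and Nesterov (2021) and Ye et al. (2023). The closest algorithm is the cubic SR1 method studied by Wang et al. (2025), which also uses a trace potential and a descent estimate like (11) below. Our version replaces its restart by a rescaling and makes $M$ independent of the correction. Averaging nearby iterates is borrowed from Li and Lin (2023), who obtained $O(\epsilon^{-7/4})$ with momentum. The determinant bound on the BFGS step sizes goes back to Powell (1976).

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $I$ for the identity, and $\preceq$ for the semidefinite order. We set $y_k=\nabla f(x_k)-\nabla f(x_{k-1})$. A point $x$ is $\epsilon$-stationary if $\|\nabla f(x)\|\le\epsilon$. In Theorems 1 and 2, $O(\cdot)$ hides only absolute constants.

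## 2 Main Result

We work with the usual function class for accelerated nonconvex optimization.

**Assumption 1.** *The function $f$ in (1) has the following properties.*

1. *It is twice continuously differentiable, and $f^\star=\inf f>-\infty$.*
2. *Its Hessian is $L$-Lipschitz with $L>0$, and $\|\nabla^2f(x)\|\le\ell$ for all $x$.*

Let $\Delta=f(x_0)-f^\star$, which we take to be positive. Start from $s_0=0$ and, unless stated otherwise, $H_0=\ell I$. After (2) has produced $x_k$, update the matrix by

$$\text{(SR1):}\quad G_k=\frac{H_{k-1}+2L\sigma_kI}{1+L\sigma_k/\ell},\qquad r_k=G_ks_k-y_k,\qquad H_k=G_k-\frac{r_kr_k^\top}{r_k^\top s_k}, \tag{5}$$

where $\sigma_k=(\|s_{k-1}\|+\|s_k\|)/2$. If $r_k=0$, set $H_k=G_k$. Lemma 5 shows that the denominator is positive otherwise.

We call the method (2), (5) *CR-SR1*. Each iteration evaluates one gradient, and $H_k$ satisfies the secant equation $H_ks_k=y_k$. In part (c) below we take $\ell=\infty$, with $1/\ell=0$, so that part needs no bound on the Hessian norm.

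Given an integer $K\ge1$, split $x_1,x_2,\dots$ into consecutive blocks of $K$ points. A *block average* is the mean of one block. Block averages are only candidates for the output and are never fed back into the iteration. Testing one costs one gradient.

**Theorem 1.** *Let Assumption 1 hold, let $\epsilon>0$, and put $T=\sqrt L\,\Delta\,\epsilon^{-3/2}$.*

*(a) Let $K=\lceil\ell^{1/2}(L\epsilon)^{-1/4}\rceil$ and $M=20LK^2$. One of the first $\lceil512T\rceil$ block averages of CR-SR1 is $\epsilon$-stationary. For $\epsilon\le\min\{\ell^2/L,(L\Delta^2)^{1/3}\}$, the number of gradient evaluations is therefore*

$$O\big(\ell^{1/2}L^{1/4}\Delta\,\epsilon^{-7/4}\big).$$

*(b) Let $M=20dL$. For every $k\ge1$,*

$$\frac1k\sum_{i=1}^k\|\nabla f(x_i)\|\le\frac{30(dL\Delta^2)^{1/3}}{k^{2/3}}+\frac{2\sqrt{d\ell\Delta}}{k}.$$

*(c) Let $K=\lceil d^{1/3}\rceil$, $M=20LK^2$ and $\ell=\infty$. Start CR-SR1, and restart it every $K^3$ iterations, from the finite-difference matrix given in the proof. Then an $\epsilon$-stationary block average is found with $O(d+d^{1/3}T)$ gradient evaluations.*

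The rate in (a) is optimal for deterministic and randomized first-order methods (Zhou, 2026; Zhang et al., 2026). The rate in (c) is optimal for large $T$ and $\log T\lesssim d\le T^{3/2}$ (Wu et al., 2026). It was previously reached with explicit acceleration schemes; see Adil et al. (2025), Mokhtari and Patitucci (2026), and the references there. Unlike the theorem of Wang et al. (2018), Theorem 1 gives only first-order stationarity. Indeed, CR-SR1 with $H_0=\ell I$ does not move if $x_0$ is a saddle point.

In the next two results, $f$ is convex, $x^\star$ is a minimizer, and

$$R=\sup\{\|x-x^\star\|:f(x)\le f(x_0)\}<\infty .$$

**Theorem 2.** *Let Assumption 1 hold, let $f$ be convex, and let $M=20L$. For every $0<\epsilon\le\Delta/2$, the iterates of CR-SR1 satisfy $f(x_k)-f^\star\le\epsilon$ after*

$$O\left(\sqrt{\frac{\ell R^2+LR^3}{\epsilon}}\right)$$

*iterations. If $f$ is $\mu$-strongly convex, they do so after*

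$$O\left(\sqrt{\frac\ell\mu}\,\log\frac\Delta\epsilon+\Big(\frac{L^2\Delta}{\mu^3}\Big)^{1/4}\right)$$

*iterations.*

The dependence on $\epsilon$ and $\ell/\mu$ is that of the accelerated gradient method (Nesterov, 2018). The algorithm uses none of $\epsilon$, $R$ and $\mu$.

Our last theorem concerns a method with no regularization or correction. Starting from $B_0=\beta I$ with any $\beta>0$, it sets $x_k=x_{k-1}+s_k$, where

$$\text{(BFGS):}\quad s_k=-\alpha_kB_{k-1}^{-1}\nabla f(x_{k-1}),\qquad B_k=B_{k-1}-\frac{B_{k-1}s_ks_k^\top B_{k-1}}{s_k^\top B_{k-1}s_k}+\frac{y_ky_k^\top}{y_k^\top s_k}. \tag{6}$$

Write $b_k=-\nabla f(x_{k-1})^\top s_k$ and fix $0<c_1<c_2<1$. The step size $\alpha_k>0$ is any number that satisfies the Wolfe conditions

$$f(x_{k-1})-f(x_k)\ge c_1b_k,\qquad y_k^\top s_k\ge(1-c_2)b_k. \tag{7}$$

The method stops if it reaches a minimizer.

**Theorem 3.** *Let Assumption 1 hold and let $f$ be convex. Suppose that its $q$-th derivative is $L_q$-Lipschitz in operator norm for some integer $q\ge2$. Then the BFGS iterates satisfy, for all $k\ge1$,*

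$$f(x_k)-f^\star\le\frac{C\ell R^2}{k^2}+CL_qR^{q+1}\cdot\begin{cases}k^{-3/2},&q=2,\\ k^{-2}\log^2(k+1),&q=3,\\ k^{-2},&q\ge4,\end{cases}$$

*where $C$ depends only on $q$, $c_1$, $c_2$ and $\beta/\ell$.*

The proofs use four lemmas. The first collects known facts.

**Lemma 4** (Nesterov and Polyak, 2006, Lemma 1; Wang et al., 2018, Lemma 3). *If $\nabla^2f$ is $L$-Lipschitz, then for all $x,s\in\mathbb R^d$,*

$$\begin{aligned}\|\nabla f(x+s)-\nabla f(x)-\nabla^2f(x)s\|&\le\tfrac L2\|s\|^2,\\ f(x+s)-f(x)-\nabla f(x)^\top s-\tfrac12s^\top\nabla^2f(x)s&\le\tfrac L6\|s\|^3.\end{aligned}$$

*If $H$ is symmetric, $M>0$, and $s$ is a global minimizer of $m(u)=g^\top u+\frac12u^\top Hu+\frac M6\|u\|^3$, then*

$$g+Hs+\tfrac M2\|s\|s=0\qquad\text{and}\qquad m(s)\le-\tfrac M{12}\|s\|^3 .$$

For the second lemma, define the mean Hessians

$$J_0=\nabla^2f(x_0),\qquad J_i=\int_0^1\nabla^2f(x_{i-1}+\tau s_i)\,d\tau\quad(i\ge1).$$

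Then $y_i=J_is_i$, and $J_i$ is within $\frac L2\|s_i\|$ of both $\nabla^2f(x_{i-1})$ and $\nabla^2f(x_i)$. In particular, $\|J_i-J_{i-1}\|\le L\sigma_i$. For CR-SR1, also define

$$E_i=H_i-J_i,\qquad a_i=r_i^\top s_i,\qquad \Phi_i=f(x_i)+\frac M{12}\|s_i\|^3 .$$

A fraction with denominator $a_i$ is read as zero when $r_i=0$.

**Lemma 5.** *Let Assumption 1 hold, possibly with $\ell=\infty$. Suppose that $M\ge20L$ and $0\preceq E_0\preceq4\ell I$. Then CR-SR1 is well defined, and for all $i\ge1$,*

$$a_i\ge0,\qquad 0\preceq E_i\preceq4\ell I,\qquad E_is_i=0, \tag{8}$$

$$E_i\preceq E_{i-1}+4L\sigma_iI-\frac{r_ir_i^\top}{a_i}, \tag{9}$$

$$\|\nabla f(x_i)+r_i\|\le\frac52M\sigma_i^2, \tag{10}$$

$$\Phi_{i-1}-\Phi_i\ge\frac{a_i}2+\frac M{16}\big(\|s_{i-1}\|^3+\|s_i\|^3\big)\ge\frac{a_i}2+\frac M8\sigma_i^3. \tag{11}$$

The default choice $H_0=\ell I$ gives $0\preceq E_0\preceq2\ell I$, so it meets the hypothesis. By (8), we have $H_i\succeq\nabla^2f(x_i)-\frac L2\|s_i\|I$, which is one side of (4). Inequality (9) replaces the other side: the recent steps bound the growth of the error rather than its size.

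*Proof of Lemma 5.* Suppose inductively that $0\preceq E_{i-1}\preceq4\ell I$. Put $\lambda=L\sigma_i$ and $\widetilde E=G_i-J_i$. By (5),

$$(1+\lambda/\ell)\widetilde E=E_{i-1}+\big[2\lambda I+(J_{i-1}-J_i)-(\lambda/\ell)J_i\big].$$

The bracket lies between $0$ and $4\lambda I$. Hence

$$0\preceq\widetilde E\preceq E_{i-1}+4\lambda I\qquad\text{and}\qquad\widetilde E\preceq4\ell I. \tag{12}$$

Since $r_i=\widetilde Es_i$, we have $a_i=s_i^\top\widetilde Es_i\ge0$, with equality only if $r_i=0$. The matrix $E_i=\widetilde E-r_ir_i^\top/a_i$ annihilates $s_i$, and it is positive semidefinite by the Cauchy–Schwarz inequality for $\widetilde E$. This proves (8) and (9).

Next, $-\ell I\preceq H_{i-1}\preceq5\ell I$, so

$$\|G_i-H_{i-1}\|=\frac{\lambda}{1+\lambda/\ell}\,\|2I-H_{i-1}/\ell\|\le3\lambda .$$

The optimality condition in Lemma 4 and the identity $y_i=G_is_i-r_i$ give

$$\nabla f(x_i)+r_i=(G_i-H_{i-1})s_i-\tfrac M2\|s_i\|s_i .$$

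Because $\|s_i\|\le2\sigma_i$, this vector has norm at most $(6L+2M)\sigma_i^2$. This proves (10).

Finally, write $u=\|s_{i-1}\|$ and $v=\|s_i\|$. Then

$$\begin{aligned}f(x_i)-f(x_{i-1})&\overset{\text{(i)}}{\le}\frac12s_i^\top\big(\nabla^2f(x_{i-1})-H_{i-1}\big)s_i-\Big(\frac M4-\frac L6\Big)v^3\\&\overset{\text{(ii)}}{\le}-\frac{a_i}2+L(u+v)v^2+\frac L4uv^2-\Big(\frac M4-\frac L6\Big)v^3\\&\overset{\text{(iii)}}{\le}-\frac{a_i}2+\frac{5L}{12}u^3-\Big(\frac M4-2L\Big)v^3 .\end{aligned}$$

Here (i) uses Lemma 4, (ii) uses $\nabla^2f(x_{i-1})-H_{i-1}\preceq-E_{i-1}+\frac L2uI$ together with (12), and (iii) uses $uv^2\le\frac13u^3+\frac23v^3$. Therefore

$$\Phi_{i-1}-\Phi_i\ge\frac{a_i}2+\frac{M-5L}{12}u^3+\Big(\frac M6-2L\Big)v^3 .$$

Both cubic coefficients are at least $M/16$, and $u^3+v^3\ge2\sigma_i^3$. This proves (11). ∎

The third lemma is the source of the acceleration.

**Lemma 6.** *Under the hypotheses of Lemma 5, fix $p\ge0$ and $K\ge1$, and let all sums run over $i=p+1,\dots,p+K$. Put*

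$$\Gamma=\Phi_p-\Phi_{p+K},\qquad\Theta=\sqrt{2\|E_p\|\Gamma}+11(MK\Gamma^2)^{1/3}.$$

*Then*

$$\sum\sigma_i\le2K^{2/3}(\Gamma/M)^{1/3}, \tag{13}$$

$$\Big\|\sum\nabla f(x_i)\Big\|\le\Theta. \tag{14}$$

*If $\|x_i-z\|\le\rho$ for $p\le i\le p+K$, then*

$$\sum\nabla f(x_i)^\top(x_i-z)\le\rho\,\Theta. \tag{15}$$

*If $M\ge20dL$, then*

$$\sum\|\nabla f(x_i)\|\le\sqrt{2d\|E_p\|\Gamma}+11(MK\Gamma^2)^{1/3}. \tag{16}$$

The second term of $\Theta$ is present even for exact CR. The Hessian error enters only through the first term, which does not grow with $K$. For gradient descent, the corresponding bound is of order $\sqrt{K\ell\Gamma}$.

*Proof of Lemma 6.* Summing (11) gives $\sum a_i\le2\Gamma$ and $\sum\sigma_i^3\le8\Gamma/M$. Hölder's inequality then gives (13). Together with (10), it also gives

$$\sum\|\nabla f(x_i)+r_i\|\le\frac52MK^{1/3}\Big(\frac{8\Gamma}M\Big)^{2/3}=10(MK\Gamma^2)^{1/3}. \tag{17}$$

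Let $\Lambda=\|E_p\|+4L\sum\sigma_i$. By (13),

$$\sqrt{2\Gamma\Lambda}\le\sqrt{2\|E_p\|\Gamma}+4\sqrt{L/M}\,(MK\Gamma^2)^{1/3}, \tag{18}$$

and $4\sqrt{L/M}\le1$.

Summing (9) and using $E_{p+K}\succeq0$ yields the Bessel inequality

$$\sum\frac{r_ir_i^\top}{a_i}\preceq\Lambda I. \tag{19}$$

For every unit vector $w$, it follows that

$$\Big(\sum w^\top r_i\Big)^2\le\Big(\sum a_i\Big)\sum\frac{(w^\top r_i)^2}{a_i}\le2\Gamma\Lambda .$$

Thus $\|\sum r_i\|\le\sqrt{2\Gamma\Lambda}$, and (14) follows from (17) and (18).

Taking the trace in (19) gives $\sum\|r_i\|\le\sqrt{2d\Gamma\Lambda}$ in the same way. This proves (16), since $4\sqrt{dL/M}\le1$ in that case.

For (15), let $V_i=(x_i-z)^\top E_i(x_i-z)\ge0$. Then

$$V_i\overset{\text{(i)}}{=}(x_{i-1}-z)^\top E_i(x_{i-1}-z)\overset{\text{(ii)}}{\le}V_{i-1}+4L\sigma_i\rho^2-\frac{\big(r_i^\top(z-x_{i-1})\big)^2}{a_i},$$

where (i) uses $E_is_i=0$ and (ii) uses (9). Summing over $i$ gives

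$$\sum\frac{\big(r_i^\top(z-x_{i-1})\big)^2}{a_i}\le\rho^2\Lambda .$$

Since $r_i^\top(z-x_i)=r_i^\top(z-x_{i-1})-a_i$ and $a_i\ge0$, the Cauchy–Schwarz inequality yields $\sum r_i^\top(z-x_i)\le\rho\sqrt{2\Gamma\Lambda}$. Combining this with (17) and (18) proves (15). ∎

The last lemma is an interpolation inequality of Landau–Kolmogorov type. It shows that at a nearly optimal point, the curvature in the direction of the minimizer is small.

**Lemma 7.** *Under the hypotheses of Theorem 3, put $Q=L_qR^{q+1}$ and $\nu=2/(q+1)$. If $0<\delta\le\Delta$ and $f(x)-f^\star\le\delta$, then*

$$(x-x^\star)^\top\nabla^2f(x)(x-x^\star)\le\omega(\delta):=C_q\big(\delta+Q^\nu\delta^{1-\nu}\big),$$

*where $C_q$ depends only on $q$.*

*Proof of Lemma 7.* Let $\phi(\tau)=f(x^\star+\tau(x-x^\star))-f^\star$. By convexity, $0\le\phi\le\delta$ on $[0,1]$. Since $\|x-x^\star\|\le R$, the derivative $\phi^{(q)}$ is $Q$-Lipschitz.

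Let $P$ be the Taylor polynomial of $\phi$ of degree $q$ at $\tau=1$. For $0<h\le1$, we have $|P|\le\delta+Qh^{q+1}$ on $[1-h,1]$. Rescale this interval to $[0,1]$. Because all norms on the polynomials of degree at most $q$ are equivalent,

$$\phi''(1)=P''(1)\le C_q'h^{-2}\big(\delta+Qh^{q+1}\big).$$

Take $h=1$ if $Q\le\delta$, and $h=(\delta/Q)^{1/(q+1)}$ otherwise. ∎

We now prove the three theorems in order.

*Proof of Theorem 1.* Let $M=20LK^2$, and let $\bar x$ be the mean of $x_{p+1},\dots,x_{p+K}$. By (13), each of these points satisfies

$$\|x_i-\bar x\|\le2\sum\sigma_j\le4\Big(\frac\Gamma{20L}\Big)^{1/3}.$$

Consequently,

$$\begin{aligned}\|\nabla f(\bar x)\|&\overset{\text{(i)}}{\le}\frac1K\Big\|\sum\nabla f(x_i)\Big\|+\frac L2\max_i\|x_i-\bar x\|^2\\&\overset{\text{(ii)}}{\le}\frac{\sqrt{2\|E_p\|\Gamma}}K+32(L\Gamma^2)^{1/3}.\end{aligned}$$

In (i) we expand each gradient around $\bar x$ by Lemma 4, and the linear terms cancel. In (ii) we use (14) and $11\cdot20^{1/3}+8\cdot20^{-2/3}<32$.

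Put $\eta=\epsilon^{3/2}/(512\sqrt L)$, so that $32(L\eta^2)^{1/3}=\epsilon/2$ and $\Delta/\eta=512T$. The last estimate shows that

$$\Gamma\le\eta\quad\text{and}\quad\|E_p\|\le4K^2\sqrt{L\epsilon}\qquad\Longrightarrow\qquad\|\nabla f(\bar x)\|\le\epsilon. \tag{20}$$

(a) By (8) and the choice of $K$, we have $\|E_p\|\le4\ell\le4K^2\sqrt{L\epsilon}$ for every $p$. The sequence $\Phi_i$ is nonincreasing, starts at $f(x_0)$, and stays at least $f^\star$. Hence one of the first $\lceil512T\rceil$ blocks has $\Gamma\le\eta$, and (20) applies to it.

(b) Apply (16) with $p=0$ and $K=k$, using $\Gamma\le\Delta$, $\|E_0\|\le2\ell$ and $11\cdot20^{1/3}<30$.

(c) At the starting point $x$ of each run, form the matrix with columns

$$\frac{\nabla f(x+he_j)-\nabla f(x)}h,\qquad j=1,\dots,d,\qquad h=\sqrt{\frac\epsilon{dL}},$$

where $e_j$ is the $j$-th coordinate vector. By Lemma 4, each column has error at most $Lh/2$. The symmetric part of this matrix is therefore within $\frac12\sqrt{L\epsilon}$ of $\nabla^2f(x)$. Let $H_0$ be that symmetric part plus $\frac12\sqrt{L\epsilon}\,I$, and reset $s_0=0$. Then $0\preceq E_0\preceq\sqrt{L\epsilon}\,I$, so Lemmas 5 and 6 apply to each run.

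A restart does not increase $\Phi$. Hence, in one of the first $\lceil512T/K^2\rceil$ runs, $\Phi$ decreases by at most $K^2\eta$. Apply (13) to all $K^3$ iterations of that run. By (9), every index $p$ in the run satisfies

$$\|E_p\|\le\sqrt{L\epsilon}+8LK^2\Big(\frac{\eta}{20L}\Big)^{1/3}\le2K^2\sqrt{L\epsilon}.$$

One of the $K^2$ blocks in the run has $\Gamma\le\eta$, and (20) applies to it. Each run uses $O(d+K^3)=O(K^3)$ gradients. The total is $O(K^3+KT)=O(d+d^{1/3}T)$. ∎

*Proof of Theorem 2.* Let $D_i=\Phi_i-f^\star$. This sequence is nonincreasing and bounds $f(x_i)-f^\star$ from above. Fix $p$ with $D_p>0$, and suppose that $\|x_i-x^\star\|\le\rho$ for all $i\ge p$. For any $K\ge1$,

$$\begin{aligned}KD_{p+K}\le\sum_{i=p+1}^{p+K}D_i&\overset{\text{(i)}}{\le}\sum_{i=p+1}^{p+K}\Big(\nabla f(x_i)^\top(x_i-x^\star)+\frac M{12}\|s_i\|^3\Big)\\&\overset{\text{(ii)}}{\le}\sqrt{8\ell\rho^2D_p}+30\big(KL\rho^3D_p^2\big)^{1/3}+\frac43D_p .\end{aligned}$$

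Here (i) uses convexity, and (ii) uses (15), (11), $\|E_p\|\le4\ell$ and $\Gamma\le D_p$. Each of the last three terms is at most $KD_p/6$ for a suitable

$$K=O\left(1+\sqrt{\frac{\ell\rho^2+L\rho^3}{D_p}}\right). \tag{21}$$

Thus $D_p$ is halved within this many iterations. Split the run into such phases until the gap is at most $\epsilon$.

In the convex case we may take $\rho=R$, because $f(x_i)\le\Phi_i\le f(x_0)$. The term $1$ in (21) is absorbed, since $D_p\le\Delta\le\ell R^2/2$. The phases start at gaps that exceed $\epsilon$ and decrease at least geometrically. Their values of $D_p^{-1/2}$ therefore sum to $O(\epsilon^{-1/2})$, which gives the first bound.

In the strongly convex case we may take $\rho=\sqrt{2D_p/\mu}$. Then (21) becomes

$$K=O\Big(\sqrt{\ell/\mu}+(L^2D_p/\mu^3)^{1/4}\Big).$$

There are at most $\lceil\log_2(\Delta/\epsilon)\rceil$ phases, and the second term decreases geometrically over them. This gives the second bound. ∎

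*Proof of Theorem 3.* Put

$$\delta_i=f(x_i)-f^\star,\qquad u_i=x_i-x^\star,\qquad W_i=u_i^\top B_iu_i .$$

We may assume that $\delta_k>0$. By (7), each $B_i$ is positive definite and the sequence $\delta_i$ is strictly decreasing.

The first two terms of the update (6) form a matrix that annihilates $s_i=u_i-u_{i-1}$. As in the proof of (15), this gives

$$W_i=W_{i-1}-\frac{(u_{i-1}^\top B_{i-1}s_i)^2}{s_i^\top B_{i-1}s_i}+\frac{(y_i^\top u_i)^2}{y_i^\top s_i}. \tag{22}$$

We first bound the subtracted term from below. Let $w_i=1/\delta_i-1/\delta_{i-1}>0$. Since $B_{i-1}s_i=-\alpha_i\nabla f(x_{i-1})$, convexity and (7) give

$$\frac{(u_{i-1}^\top B_{i-1}s_i)^2}{s_i^\top B_{i-1}s_i}=\frac{\alpha_i\big(\nabla f(x_{i-1})^\top u_{i-1}\big)^2}{b_i}\ge\frac{c_1\alpha_i\delta_{i-1}^2}{\delta_{i-1}-\delta_i}\ge\frac{c_1\alpha_i}{w_i}.$$

We next bound the added term from above. Let $z_\tau=x_{i-1}+\tau s_i$ for $0\le\tau\le1$. By convexity, $f(z_\tau)-f^\star\le\delta_{i-1}$. Hence

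$$\begin{aligned}\frac{(y_i^\top u_i)^2}{y_i^\top s_i}&\overset{\text{(i)}}{\le}\int_0^1u_i^\top\nabla^2f(z_\tau)u_i\,d\tau\\&\overset{\text{(ii)}}{\le}2\omega(\delta_{i-1})+2\int_0^1(1-\tau)\,s_i^\top\nabla^2f(z_\tau)s_i\,d\tau\\&\overset{\text{(iii)}}{=}2\omega(\delta_{i-1})+2\big(f(x_i)-f(x_{i-1})+b_i\big)\\&\le2\omega(\delta_{i-1})+2b_i .\end{aligned}$$

Step (i) is the Cauchy–Schwarz inequality for $J_i\succeq0$. Step (ii) uses $u_i=(z_\tau-x^\star)+(1-\tau)s_i$, Lemma 7, and $(1-\tau)^2\le1-\tau$. Step (iii) is Taylor's formula.

Now sum (22). Since $W_k\ge0$ and $\sum_ib_i\le\Delta/c_1$,

$$c_1\sum_{i=1}^k\frac{\alpha_i}{w_i}\le\beta R^2+\frac{2\Delta}{c_1}+2\sum_{i=0}^{k-1}\omega(\delta_i). \tag{23}$$

It remains to control the step sizes. The determinant identity for BFGS and (7) give

$$\frac{\det B_i}{\det B_{i-1}}=\frac{y_i^\top s_i}{s_i^\top B_{i-1}s_i}\ge\frac{1-c_2}{\alpha_i}.$$

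On the other hand, $B_k\preceq\beta I+\sum_{i\le k}y_iy_i^\top/(y_i^\top s_i)$. Each rank-one term has norm at most $\ell$, because $0\preceq J_i\preceq\ell I$. Adding such a term to a matrix that is at least $\beta I$ multiplies its determinant by at most $1+\ell/\beta$. Thus $\det B_k\le(1+\ell/\beta)^k\det B_0$, and

$$\Big(\prod_{i=1}^k\alpha_i\Big)^{1/k}\ge\frac{1-c_2}{1+\ell/\beta}.$$

Since $\sum_iw_i\le1/\delta_k$, two applications of the arithmetic–geometric mean inequality yield

$$\sum_{i=1}^k\frac{\alpha_i}{w_i}\ge k\,\frac{(\prod_i\alpha_i)^{1/k}}{(\prod_iw_i)^{1/k}}\ge\frac{1-c_2}{1+\ell/\beta}\,k^2\delta_k .$$

Substitute this into (23), and recall that $\delta_0=\Delta\le\ell R^2/2$. There is then a constant $A\ge1$, depending only on $q$, $c_1$, $c_2$ and $\beta/\ell$, such that

$$(k+1)^2\delta_k\le S_k:=A\Big(\ell R^2+\sum_{i=0}^{k-1}\big(\delta_i+Q^\nu\delta_i^{1-\nu}\big)\Big)\qquad\text{for all }k\ge0. \tag{24}$$

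To solve this recursion, apply (24) to $\delta_{k-1}$. For $k\ge1$, this gives

$$S_k\le S_{k-1}\big(1+Ak^{-2}+AQ^\nu S_{k-1}^{-\nu}k^{2\nu-2}\big).$$

Raise both sides to the power $\nu\le1$ and use $(1+t)^\nu\le1+t$ for $t\ge0$. Then

$$S_k^\nu\le(1+Ak^{-2})S_{k-1}^\nu+AQ^\nu k^{2\nu-2}.$$

Because $\prod_{i\ge1}(1+Ai^{-2})\le e^{2A}$, it follows that

$$S_k^\nu\le e^{2A}\Big((A\ell R^2)^\nu+AQ^\nu\sum_{i=1}^ki^{2\nu-2}\Big).$$

The last sum is $O(k^{1/3})$ for $q=2$, is $O(\log(k+1))$ for $q=3$, and is bounded for $q\ge4$. Raising to the power $1/\nu=(q+1)/2$ and applying (24) proves the theorem. ∎

## 3 Conclusion

A Hessian approximation in CR can be inaccurate at every iteration and still yield an optimal first-order rate. For the corrected SR1 update, a one-sided past-step condition gives descent, and cancellation among the residuals gives acceleration on nonconvex, convex and strongly convex problems. The same idea gives dimension-free accelerated rates for unmodified BFGS on sufficiently smooth convex functions. We do not know whether the exponent $3/2$ for BFGS is sharp when only the Hessian is Lipschitz, or whether random perturbations let CR-SR1 reach second-order stationary points at the rates of Theorem 1.
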